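# Lock-in of Wide Mixed States at Polynomially Low Temperatures in an Associative Memory Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Griniasty–Tsodyks–Amit network in the finite loading case, with coupling $0<a<1/2$ between consecutive patterns. We consider stable states spread over $L\to\infty$ patterns at temperatures $T\ge L^{-\gamma}$, with $\gamma$ fixed. We prove that their overlap profiles are asymptotically waves, and that every limiting wave number is $2\pi p/q$, with $q$ bounded in terms of $\gamma$ alone. For $\gamma<1$, only the crystallographic periods $q=1,2,3,4,6$ are possible. Conversely, each wave number $2\pi p/q$ occurs for some $\gamma$ if $a$ is small enough, depending on $q$. For small $a$ we determine all thresholds below $\gamma=3/2$: the periods $2,3,4,6$ appear at $\gamma=1/2$, the periods $5,8,10,12$ at $\gamma=1$, and the periods $7,14$ at $\gamma=5/4$.

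## 1. Introduction

Miyashita observed that pictures learned in a fixed order evoke correlated persistent activities in the temporal cortex [1]. Griniasty et al. reproduced this effect with a Hopfield network in which neighbouring patterns of a cyclic sequence are coupled with strength $a$ [2]. Cugliandolo and Tsodyks obtained its phase diagram in the extensive loading case [3].

Uezu et al. studied this model for $a<1/2$ and found that many attractors coexist [4]. For a sequence of thirteen patterns, they obtained Hopfield attractors, correlated attractors, mixed states of three patterns, and a mixed state of all thirteen. Later work showed how to lengthen the correlated attractors [5, 6], and Jiang et al. observed oscillating profiles when the coupling is negative [6].

The results of [4] suggest a question: which mixtures of many patterns can be stable? At $a=0$, any odd number $L$ of patterns can be mixed with arbitrary signs [7], and the mixture is stable for $T$ up to about $L^{-1/2}$. Gayrard has constructed further families at $a=0$ [8]. To our knowledge, it has not been asked which wide profiles survive when $a>0$.

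In this paper, we show that the answer is arithmetic. We work in the finite loading case with $0<a<1/2$. A stable state of large width $L$ at a temperature $T\ge L^{-\gamma}$ is close to an eigenvector of the coupling matrix, and so has a wave number $\theta$. The eigenvectors offer a continuum of wave numbers, but we prove that for each $\gamma$ only finitely many limits $\theta=2\pi p/q$ occur. We then construct attractors with any such wave number, for $a$ small depending on $q$. The first thresholds are as follows.

| Period $q$ | Threshold value of $\gamma$ |
|---|---|
| $1$ | $0$ |
| $2,3,4,6$ | $1/2$ |
| $5,8,10,12$ | $1$ |
| $7,14$ | $5/4$ |
| any other $q$ | finite, at least $3/2$ |
| $\theta/2\pi$ irrational | $\infty$ |

The lower bounds hold for all $0<a<1/2$, and the upper bounds hold for sufficiently small $a$.

Two classical ideas enter the proofs. The first is that concentration of a random signed sum is governed by the first return of its scaled coefficient vector to the integer lattice. We take it from Halász [9] and Rudelson and Vershynin [10]. The second is Pisot's use of integer determinants to turn an approximate recurrence into an exact one [11]. Here the recurrence is nonlinear, and its third harmonic is responsible for the exponent $5/4$.

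We define the model in §2. Wave numbers are excluded in §3 and realized in §4. In §5 we discuss the results and their limits.

## 2. Model

The network stores $c\ge3$ independent unbiased patterns $\xi^\mu\in\{\pm1\}^N$, with $\mu$ taken modulo $c$. For $i\neq j$, the synaptic weights are
$$J_{ij}=\frac1N\sum_{\mu,\nu}\xi_i^\mu A_{\mu\nu}\xi_j^\nu,\qquad A=I+a\Delta,\qquad \Delta=S+S^{-1},$$
where $(Sx)_\mu=x_{\mu+1}$. We fix $0<a<1/2$. Then $A$ is positive definite, and $A^{\pm1}$ are bounded uniformly in $c$, both in the Euclidean norm $\|\cdot\|$ and in $\|\cdot\|_\infty$.

As $N\to\infty$ with $c$ fixed, the overlap vector obeys [4]
$$\frac{dm}{dt}=-m+F(Am),\qquad F(w)=[\,\xi\tanh(\xi\cdot w/T)\,],\tag{1}$$
where $[\cdot]$ is the average over $\xi\in\{\pm1\}^c$. All our results concern eq. (1). The derivative of $F$ is
$$Q(w)=T^{-1}[\,\xi\xi^{t}\operatorname{sech}^2(\xi\cdot w/T)\,].$$
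We call a fixed point $m\ne0$ *stable* if its Jacobian has no positive eigenvalue, that is, if $Q(Am)\le A^{-1}$. Every nonzero local minimum of the free energy
$$\tfrac12m\cdot Am-T[\ln\cosh(\xi\cdot Am/T)]$$
is stable. We call $m$ an *attractor* if all the eigenvalues are negative.

The *width* $L$ and the *wave number* $\theta(m)\in[0,\pi]$ are defined by
$$L=\frac{\|m\|^2}{\|m\|_\infty^2},\qquad \cos\theta(m)=\frac{m\cdot Sm}{\|m\|^2}.$$
We consider sequences of stable states, with $a$ fixed and $c,T$ varying, such that
$$L\to\infty,\qquad \theta(m)\to\theta,\qquad T\ge L^{-\gamma}.\tag{2}$$
No symmetry of $m$ is assumed, and $c$ may be arbitrarily large compared with $L$. The *threshold* $\gamma_a(\theta)$ is the infimum of the $\gamma>0$ for which such a sequence exists, and is $\infty$ if there is none. Fractions $p/q$ are always in lowest terms.

## 3. Forbidden Wave Numbers

### 3.1 Theory

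**Fourier representation**

Functions of one variable act on vectors componentwise, and vector errors are measured in $\|\cdot\|$. For $x\in\mathbb R^c$, put
$$\Phi(x)=\prod_\mu\cos x_\mu,\qquad R(x)=\|\sin x\|,$$
$$V(x)=-\nabla\Phi(x)=[\xi\sin(\xi\cdot x)],\qquad H(x)=V'(x)=[\xi\xi^t\cos(\xi\cdot x)].$$
From $|\cos y|\le e^{-(\sin^2y)/2}$, we get $\|V\|\le CRe^{-R^2/2}$. Estimating the off-diagonal part of $H$ by its Hilbert–Schmidt norm, we also get $\|H\|\le C(1+R^2)e^{-R^2/2}$. Thus
$$\|V(x)\|+\|H(x)\|\le Ce^{-R(x)^2/4}.\tag{3}$$
Further,
$$R(x\pm y)\le R(x)+R(y),\qquad 2\operatorname{dist}(x/\pi,\mathbb Z^c)\le R(x)\le\pi\operatorname{dist}(x/\pi,\mathbb Z^c).\tag{4}$$
For $\|x\|_\infty<\pi/2$, we have $R(x)\ge2\|x\|/\pi$, $0<\Phi(x)\le e^{-\|x\|^2/2}$, and
$$V=\Phi\tan x,\qquad H=\Phi\,\{I+\operatorname{diag}(\tan^2x)-(\tan x)(\tan x)^t\}.\tag{5}$$

Take a sequence satisfying (2). In this section constants may depend on $a$ and $\gamma$, and statements refer to all sufficiently late members of the sequence. Write
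$$Am=\sigma u,\quad \sigma=\|Am\|,\quad \tau=\|u\|_\infty,\quad \ell=\ln(1/\tau),\quad s=2\gamma,\quad b=\sigma/T.$$
Then $\tau\asymp L^{-1/2}$. Bessel's inequality gives $\|m\|\le1$, so $b\le C\tau^{-s}$. The standard sine transform
$$\tanh(bx)=\int_0^\infty\psi(t)\frac{\sin tx}{t}\,dt,\qquad \psi(t)=\frac{t}{b\sinh(\pi t/2b)},$$
gives
$$m=\int_0^\infty\psi(t)V(tu)\frac{dt}t,\qquad \sigma Q=\int_0^\infty\psi(t)H(tu)\,dt.\tag{6}$$
The function $\psi$ is decreasing, and $\psi(t)\le Ce^{-t/b}$.

**Stability forces an integer profile**

**Lemma 1.** *Suppose $\theta\ne0$. Then $s\ge1$ and $\|(\Delta-2\cos\theta)m\|=o(\|m\|)$. Moreover, there are numbers $\kappa\to2\cos\theta$ and $D$, with $1/\tau\le\pi D\le\tau^{-s}\ell^2$, and a polynomial*
$$g(x)=\sum_{i=1}^{\lceil s\rceil}f_i\,\frac{x^{2i+1}}{D^{2i}},\qquad |f_i|\le C,$$
*such that an integer vector $n$ nearest to $Du$ satisfies*
$$\|n-Du\|\le\ell,\qquad \|(\Delta-\kappa)n+a^{-1}Ag(n)\|\le C\ell^2.\tag{7}$$

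*Proof.* Let $\chi=\int_0^{1/\tau}\psi(t)\Phi(tu)\,dt$. Since $\Phi(tu)\ge1/2$ for $t\le1$, we have $\chi\ge\psi(1)/2$ and $\chi\ge\min(1,b)/C$. The first inequality implies
$$\int_0^{1/\tau}t^j\psi(t)\Phi(tu)\,dt\le C_j\chi.\tag{8}$$
Put $t_*=\tau^{-s}\ell^2$ and
$$Z=\{t:1/\tau\le t\le t_*,\ R(tu)\le\ell/2\}.$$
By (3), the points $t\ge1/\tau$ outside $Z$ contribute at most $Cb(e^{-\ell^2/16}+e^{-t_*/b})$ to either integral in (6). This is $O(\chi\tau^j)$ for every $j$.

Suppose that $Z$ is empty along a subsequence. For $t\le1/\tau$ we have $\|\tan(tu)-tu\|\le Ct^3\tau^2$. Hence (5), (6) and (8) give
$$m=\chi(u+o(1)),\qquad \sigma\,v\cdot Qv\ge\chi(1-o(1))$$
for all unit vectors $v\perp u$. With $\lambda=\sigma/\chi$, the first relation implies
$$Am=\lambda m+o(\|m\|),\qquad \lambda\to1+2a\cos\theta.\tag{9}$$
The eigenvalue $1+2a\cos(2\pi/c)$ of $A$ is double, so we may choose $v$ in its eigenspace. Since $c\ge L\to\infty$, stability gives $\lambda\ge1+2a-o(1)$. This contradicts $\theta\ne0$.

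Thus $Z$ is not empty, which forces $s\ge1$. Let $\pi D$ be the least $t\ge1/\tau$ with $R(tu)\le\ell$. The first bound in (7) follows from (4).

If two points of $Z$ differ by $t<\pi D$, then $R(tu)\le\ell$. Hence $t<1/\tau$, and so $t\le\pi\ell/2$. Each interval $[j\pi D,(j+1)\pi D)$ therefore meets $Z$ in measure at most $2\ell$, and
$$\int_Z\psi(t)\|V(tu)\|\frac{dt}t\le C\chi\sum_{1\le j\le t_*}\frac{\ell}{jD}\le\frac{C\chi\ell^2}{D}.$$
On $[0,1/\tau]$ we expand the tangent in (5) through degree $2\lceil s\rceil+1$ and use (8). The remainder is $O(\chi\tau^{2s+2})$. We obtain
$$Dm/\chi=Du+g(Du)+O(\ell^2),$$
with $g$ of the stated form. In particular, (9) holds again. Now apply $A$, put $\lambda=1+a\kappa$, and replace $Du$ by $n$. Since $g'=O(\tau^2)$ for $|x|\le CD\tau$, this proves (7). ∎

**Local form of the integer profile**

We continue with $\theta\ne0$. Since $\|n\|\ge D/2$ and $\|n\|_\infty\le3D\tau$, at least $\tau^{-2}/36$ entries of $n$ are nonzero. Let $E=(\Delta-\kappa)n+a^{-1}Ag(n)$ and $W=\lceil\ell^2\rceil$. We average $\sum_{j=0}^WE_{\mu+j}^2$ over the sites with $n_\mu\ne0$. After a rotation of the ring, we obtain
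$$n_0\ne0,\qquad |E_j|\le C\varepsilon\quad(0\le j\le W),\qquad \varepsilon=\tau\ell^3.$$

Fix an integer $K$, and consider a window $x_j=n_{\mu+j}$, $0\le j\le K$, where $0\le\mu\le W-K$. Put
$$B=|x_0|+|x_1|\le C\tau^{1-s}\ell^2.$$
Let $\kappa'$ be such that $\eta=\tau^2+|\kappa-\kappa'|\to0$. Let $x^{(0)}$ solve $(\Delta-\kappa')x^{(0)}=0$ with initial values $x_0,x_1$. Let $\Gamma y$ solve $(\Delta-\kappa')\Gamma y=y$ with zero initial values. Define
$$x^{(i+1)}=x^{(0)}+\Gamma\{(\kappa-\kappa')x^{(i)}-a^{-1}Ag(x^{(i)})\}.\tag{10}$$
The map in (10) acts on the coordinates $0,\dots,K$ and sends $0$ to $x^{(0)}=O(B)$. It has Lipschitz constant $O(\eta)$ on vectors of size $O(D\tau)$, and it fixes $x$ up to $O(\varepsilon)$. Hence $x=O(B+\varepsilon)$, and
$$\|x-x^{(i)}\|\le C_{K,i}(\eta^{i+1}B+\varepsilon).\tag{11}$$

We shall use the absolute logarithmic height $\operatorname{ht}$ of algebraic numbers [12]. It satisfies
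$$\operatorname{ht}(xy)\le\operatorname{ht}x+\operatorname{ht}y,\qquad \operatorname{ht}(x+y)\le\operatorname{ht}x+\operatorname{ht}y+\ln2,\qquad \operatorname{ht}(x^j)=|j|\operatorname{ht}x.$$
A monic polynomial of bounded degree with coefficients of height $O(\ell)$ has roots of height $O(\ell)$. By the theorems of Northcott and Kronecker, an algebraic number of degree at most $K$ is zero or a root of unity if its height is below a positive constant depending on $K$.

**Lemma 2.** *The number $\theta/2\pi$ is rational, and $|\kappa-2\cos\theta|\le\tau^{1/C}$.*

*Proof.* Take $\kappa'=\kappa$ and $i=\lceil s\rceil$, so that the error in (11) is $O(\varepsilon)$. The vector $x^{(i)}$ is a polynomial in $(x_0,x_1)$. Its degree is bounded in terms of $s$, and its coefficients do not depend on $\mu$. Thus all the windows lie within $O(\varepsilon)$ of one subspace of dimension at most $\rho$, where $\rho$ depends on $s$ but not on $K$.

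Fix $K\ge\rho s$. The determinant of any $K+1$ windows is an integer of modulus at most
$$C(\tau^{1-s}\ell^2)^\rho\,\varepsilon^{K+1-\rho}\to0,$$
and so it vanishes. Therefore some nonzero real polynomial $P$ of degree at most $K$ satisfies
$$(P(S)n)_\mu=0\qquad(0\le\mu\le W-K).\tag{12}$$
Choose $P$ monic and of least degree. It is not constant, since $n_0\ne0$. It is unique, so Cramer's rule shows that its coefficients are rational, of height $O(\ell)$.

Let $\alpha$ be a root of $P$. Put $P_\alpha(X)=P(X)/(X-\alpha)$ and $y=P_\alpha(S)n$. By (12), $y_\mu=\alpha^\mu y_0$ for $0\le\mu\le W-K$. If $y_0=0$, the real part of $P_\alpha$ contradicts the minimality of $P$. Hence
$$(W-K)\operatorname{ht}\alpha=\operatorname{ht}(y_{W-K}/y_0)=O(\ell).$$
As $W\ge\ell^2$, every root of $P$ is zero or a root of unity of degree at most $K$. In particular, $P$ belongs to a fixed finite set.

Now use (11) with $i=0$ on the window $0,\dots,K+1$, where $B\ge1$. With $U=\begin{pmatrix}0&1\\-1&\kappa\end{pmatrix}$, eq. (12) gives $P(U)(n_0,n_1)^t=O(\varepsilon B)$. Since $P(U)$ is bounded,
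$$\prod_\alpha|\alpha^2-\kappa\alpha+1|=|\det P(U)|=O(\varepsilon).$$
Thus $|\kappa-\alpha-\alpha^{-1}|\le C\varepsilon^{1/K}$ for a root of unity $\alpha$ from a fixed finite set. Since $\kappa\to2\cos\theta$, eventually $\alpha+\alpha^{-1}=2\cos\theta$. ∎

### 3.2 Results

Let $\varphi$ be Euler's function, and let $x_+=\max(x,0)$.

**Theorem 1.** *Let $0<a<1/2$, and take any sequence of stable states satisfying (2). Then*
$$\|(\Delta-2\cos\theta)m\|/\|m\|\to0.$$
*Either $\theta=0$, or $\gamma\ge1/2$ and $\theta=2\pi p/q$ with*
$$\varphi(q)\le2\sum_{\substack{k\ge1\ \mathrm{odd}\\ \gcd(k,q)=1}}(2\gamma+1-k)_+\le\frac{(2\gamma+1)^2}{2}.\tag{13}$$

*Proof.* For $\theta=0$, the first claim follows from $(2-\Delta)^2\le4(2-\Delta)$. For $\theta\ne0$, Lemmas 1 and 2 give everything except (13). The second inequality in (13) follows from $\sum_{i=0}^{j-1}(s-2i)=j(s+1-j)\le(s+1)^2/4$. The first is clear for $q=2$, so let $q\ge3$ and $\zeta=e^{\mathrm i\theta}$.

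We use (10) at $\mu=0$ with $\kappa'=2\cos\theta$. By Lemma 2, we can fix $i$, independently of the window length, so that the error in (11) is $O(\varepsilon)$. We claim that
$$x^{(i)}_j=B\sum_{k\ \mathrm{odd}}\tau^{|k|-1}\beta_k(j)\,\zeta^{kj},\tag{14}$$
where $k$ runs over a bounded range and the $\beta_k$ are polynomials with bounded degrees and coefficients.

This holds for $x^{(0)}$, and the form is preserved by $A$. It is preserved by $g$, because $B/D=O(\tau)$ and
$$2r+\sum_{l=1}^{2r+1}(|k_l|-1)\ge\Big|\sum_{l=1}^{2r+1}k_l\Big|-1.$$
It is also preserved by $\Gamma$. Indeed, each term of (14) has a particular solution of the same form, and the initial values are corrected by multiples of $\zeta^{\pm j}$ of size $O(B)$. This proves the claim.

Let the integer $\nu$ exceed all the degrees in (14), and take $K=q\nu$. For residues $k$ prime to $q$, put
$$P_k(X)=\Big(\frac{X^q-1}{X-\zeta^k}\Big)^\nu,\qquad z_k=(P_k(S)n)_0.$$
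The $z_k$ are the Galois conjugates of $z_1\in\mathbb Z[\zeta]$. By (11) with $i=0$, we have $n_j=\omega\zeta^j+\bar\omega\zeta^{-j}+o(B)$, where $|\omega|\ge B/4$. Therefore $z_1=(q/\zeta)^\nu\omega+o(B)\ne0$, and $\prod_k|z_k|\ge1$.

Let $\bar k$ be the least positive odd integer congruent to $\pm k$ modulo $q$. The operator $P_k(S)$ annihilates every term of (14) whose index is not congruent to $k$. Hence
$$|z_k|\le C(B\tau^{\bar k-1}+\varepsilon)\le C\ell^3\,\tau^{1-(s+1-\bar k)_+}.$$
Multiplying and letting $\tau\to0$, we obtain $\varphi(q)\le\sum_k(s+1-\bar k)_+$. Each value of $\bar k$ comes from exactly two residues, which gives (13). ∎

Only finitely many $q$ satisfy (13) for a given $\gamma$. The first cases are these.

- For $\gamma<1$, we have $\varphi(q)<4$, so $q\in\{1,2,3,4,6\}$.
- For $\gamma<5/4$, we have $\varphi(q)<6$, which adds only $5,8,10,12$.
- For $\gamma<3/2$, we have $\varphi(q)<8$, and $\varphi(q)<6$ if $3\mid q$. This adds only $7$ and $14$.

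## 4. Realized Wave Numbers

### 4.1 Theory

**Pinning by an integer vector**

If the entries of an integer vector $n$ have odd sum, then $\xi\cdot n$ never vanishes. We first show how this gap produces an attractor.

**Lemma 3.** *There is an absolute constant $r\in(0,1)$ with the following property. Let $n\in\mathbb Z^c$ have odd sum, let $m^0=[\xi\operatorname{sgn}(\xi\cdot n)]$, and suppose that $h>0$ satisfies*
$$\int_0^{\pi/2}e^{-R(tn)^2/2}dt\le10h,\qquad \|Am^0-hn\|\le rh/2.$$
*Then at $T=rh$ there is an attractor with $\|Am-hn\|\le rh$.*

*Proof.* Put $X=\xi\cdot n$. For odd $x$, we have $1_{X=x}=\pi^{-1}\int_{-\pi/2}^{\pi/2}e^{\mathrm it(X-x)}dt$. Also
$$|\cosh(v_\mu+\mathrm itn_\mu)|^2=1+\sinh^2v_\mu-\sin^2(tn_\mu).$$
It follows that
$$[e^{\xi\cdot v}1_{X=x}]\le Ch\qquad\text{for }\|v\|\le3.\tag{15}$$
Let $w=h(n+r\delta)$ with $\|\delta\|\le1$, so that $\xi\cdot w/T=X/r+\xi\cdot\delta$. Both $|\tanh(\xi\cdot w/T)-\operatorname{sgn}X|$ and $\operatorname{sech}^2(\xi\cdot w/T)$ are at most $4e^{-2|X|/r+2|\xi\cdot\delta|}$. For a unit vector $v$, both $|\xi\cdot v|$ and $(\xi\cdot v)^2$ are at most $2\cosh(\xi\cdot v)$. Summing over the odd values of $X$ and using (15), we obtain
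$$\|F(w)-m^0\|\le Che^{-2/r},\qquad \|Q(w)\|\le Cr^{-1}e^{-2/r}.$$
For small $r$, the map $AF$ is therefore a contraction of the ball $\|w-hn\|\le rh$ into itself. At its fixed point $\|QA\|<1$, so $m=F(w)$ is an attractor. ∎

**Periodic profiles with one defect**

Fix $\theta=2\pi p/q$ with $q\ge3$, and let $c$ be a multiple of $q$. In the constructions based on the next two lemmas, constants depend only on $q$, and $o(1)$ refers to $c\to\infty$ at fixed $a$.

Let $\mathcal P$ be the space of $q$-periodic vectors with $x_{-\mu}=-x_\mu$. It has dimension $d_0=\lfloor(q-1)/2\rfloor$, and $A$ has simple eigenvalues on it. Let $u^*$ be the unit vector proportional to $(\sin\mu\theta)_\mu$, with eigenvalue $\lambda=1+2a\cos\theta$. We now put $\tau=\sqrt{q/c}$. Then $\|x\|_\infty\le\tau\|x\|$ and $|\sin x_\mu|\le\tau R(x)$ for every $q$-periodic $x$. Define
$$G_{t_1}(x)=\frac2\pi\int_0^{t_1}V(tx)\frac{dt}t,\qquad \chi_0=\sqrt{2/\pi}.$$
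If $\|x\|\to1$ and $\|x\|_\infty\le3\tau/2$, then (3), (5) and dominated convergence give
$$G_{1/\tau}(x)=\chi_0x+o(1),\qquad G'_{1/\tau}(x)=\chi_0(I-xx^t)+o(1).\tag{16}$$

**Lemma 4.** *Let $u\in\mathcal P$ be a unit vector with $R(tu)\ge M\ge1$ on $[1/\tau,t_1]$. Then*
$$\int_{1/\tau}^{t_1}e^{-R(tu)}dt\le Ce^{-M/2}.$$

*Proof.* If $R(tu)\le j$, one period of $tu$ lies modulo $\pi$ in a fixed cube of side $\pi j\tau$. Cover it by $Cj^q$ cubes of side $\tau/(2\sqrt q)$. Two times belonging to the same small cube differ by some $t\le t_1$ with $R(tu)\le1/2$. This forces $t<1/\tau$, and hence $t\le1$. So the times with $R\le j$ have measure at most $Cj^q$. Summing over the integers $j\ge M$ gives the bound. ∎

A vector of $\mathcal P$ has zero sum. To apply Lemma 3, we add a single pattern to it.

**Lemma 5.** *There is a constant $\epsilon>0$ with the following property. Let $a\le\epsilon$. Along a sequence $c\to\infty$, let $n=Du\in\mathcal P$ be an integer vector, with $D>0$ and $\|u-u^*\|\to0$. Suppose that, for some real $\sigma$,*
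$$\text{(i)}\ \int_{1/\tau}^{\pi D/2}e^{-R(tu)^2/4}dt\le\epsilon,\qquad \text{(ii)}\ \|AG_{\pi D/2}(u)-\sigma u\|\le\frac\epsilon D.$$
*Then for large $c$ there are attractors with $T\asymp1/D$, $L\asymp c$ and $\theta(m)\to\theta$.*

*Proof.* Since $n$ is a nonzero integer vector, $1/D\le\tau\|u\|$. In particular, $\pi D/2\ge1/\tau$. By (16), (i) and (ii), we have $\sigma=\chi_0+O(a)+o(1)$.

Let $e_0$ be the unit vector at site $0$, and put $n'=n+e_0$ and $h=\sigma/D$. Since $u_0=0$, adding a multiple of $e_0$ to $tu$ cannot decrease $R$. As $R(tu)\ge t/2$ for $t\le1/\tau$,
$$\int_0^{\pi/2}e^{-R(tn')^2/2}dt\le(\sqrt{2\pi}+\epsilon)/D\le10h.$$
For odd $X$, we have $\operatorname{sgn}X=\frac2\pi\int_0^{\pi/2}\sin(tX)\,dt/\sin t$. Also $0\le1/\sin t-1/t\le t$ on this interval. By (3) and (i), the vector $m^0=[\xi\operatorname{sgn}(\xi\cdot n')]$ therefore satisfies
$$m^0=G_{\pi D/2}(u+e_0/D)+O(D^{-2}+\epsilon/D).$$
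Integrating $G'_{\pi D/2}$ in the direction $e_0$, and using (3), (16) and (i), we get
$$m^0=G_{\pi D/2}(u)+\{\chi_0e_0+O(\epsilon)+o(1)\}/D.$$
Hence $\|Am^0-hn'\|\le(C\epsilon+o(1))/D$, and Lemma 3 applies to $n'$ when $\epsilon$ is small. The attractor satisfies $Am=\sigma u+O(\tau)$, which gives its width and wave number. ∎

### 4.2 Results

**Theorem 2.** *Let $0<a<1/2$ and $\theta=2\pi p/q\in[0,\pi]$.*

*(a) We have $\gamma_a(0)=0$. Further, $\gamma_a(\theta)=1/2$ for $q=4,6$, for $q=3$ if $a<1/4$, and for $q=2$ if $a<1/6$.*

*(b) For every $q\ge3$ there is $a_q>0$ such that $\gamma_a(\theta)\le(q-1)/4$ for $a<a_q$.*

*(c) For all sufficiently small $a$, we have $\gamma_a(\theta)=1$ for $q=5,8,10,12$, and $\gamma_a(\theta)=5/4$ for $q=7,14$.*

The lower bounds follow from Theorem 1. We prove the upper bounds in turn.

**Proof of (a): crystallographic periods**

For $T<1+2a$, a minimizer of the free energy is nonzero and stable. With $w=Am$, it satisfies $w\cdot A^{-1}w=w\cdot F(w)\le\|w\|^2/T$. As $T\uparrow1+2a$ at fixed $c$, its direction therefore approaches the uniform one, up to sign. This gives $\gamma_a(0)=0$.

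For $q=2,3,4,6$, take respectively the words
$$(1,-1),\qquad(1,-1,0),\qquad(1,0,-1,0),\qquad(1,1,0,-1,-1,0).$$
Their periodic extensions are eigenvectors of $\Delta$ with eigenvalue $\kappa=2\cos\theta$. Form $n$ by repeating the word around the ring and writing one letter $1$ twice. The number $L_0$ of nonzero entries is odd. By symmetry,
$$m^0=[\xi\operatorname{sgn}(\xi\cdot n)]=hn,\qquad h=2^{1-L_0}\binom{L_0-1}{(L_0-1)/2}\asymp c^{-1/2}.$$
Let $x,y$ be the original neighbours of the repeated letter, so that $x+y=\kappa$. The vector $(\Delta-\kappa)n$ equals $1-y$ and $1-x$ at the two copies, and vanishes elsewhere. Its $\ell^1$ norm is $2-\kappa$. Hence, for every $\xi$,
$$\operatorname{sgn}(\xi\cdot n)\,\xi\cdot Am^0\ge h_0:=h\{1-2a(1-\kappa)\},\tag{17}$$
and $h_0>0$ in the stated ranges of $a$.

On the ball $\|w-Am^0\|\le h_0/(2\sqrt c)$, we thus have $\|F(w)-m^0\|\le2e^{-h_0/T}$ and $\|Q(w)\|\le4T^{-1}e^{-h_0/T}$. For $T=c^{-1/2}/\ln^2c$ and large $c$, the map $AF$ is a contraction of this ball into itself. The resulting attractor has $L\asymp c$ and $\theta(m)\to\theta$. ∎

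For example, the word of period six gives, for $c=13$, the zero-temperature state
$$m=\tfrac{35}{128}\,(1,1,1,0,-1,-1,0,1,1,0,-1,-1,0).$$
By (17), all its local fields have modulus at least $35/128$. At the value $a=0.4$ used in [4], this exceeds the corresponding margin $1-2a$ of the Hopfield attractor.

**Proof of (b): arbitrary periods**

Put $M=a^{-1/2}$. For a unit vector $u\in\mathcal P$, we cut the Fourier integral off continuously at its first return to the lattice. Set $\psi_u(t)=1$ for $t\le1/\tau$, and otherwise set
$$\psi_u(t)=\min\Big\{1,\ \Big(\min_{1/\tau\le t'\le t}R(t'u)-M\Big)_+\Big\}.$$
Define
$$\widetilde G(u)=\frac2\pi\int_0^\infty\psi_u(t)V(tu)\frac{dt}t.$$

The entries of $u$ have at most $d_0$ distinct nonzero moduli. Let $K=\lceil\pi\sqrt c\rceil$. By Dirichlet's approximation theorem, there is an integer $1\le j\le K^{d_0-1}$ such that every $ju_\mu/\|u\|_\infty$ is within $1/K$ of an integer. Therefore
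$$R(tu)\le1\quad\text{for some }t\in[1/\tau,\,Cc^{d_0/2}].\tag{18}$$
So the integral has a uniformly bounded range, and $\widetilde G$ is continuous. It takes values in $\mathcal P$, because $V$ is odd and commutes with permutations of the coordinates. By (3), (16) and Lemma 4, $\widetilde G(u)=\chi_0u+o(1)$ uniformly.

Write $u=(u^*+v)/\|u^*+v\|$, where $v\in\mathcal P$, $v\perp u^*$ and $\|v\|\le1$. Then
$$\chi_0^{-1}\|u^*+v\|\,A\widetilde G(u)=\lambda u^*+Av+y(v),$$
with $y$ continuous and uniformly $o(1)$. This vector is parallel to $u$ if
$$(A-\lambda)v=(y\cdot u^*)(u^*+v)-y.$$
The operator $A-\lambda$ is invertible on the complement of $u^*$ in $\mathcal P$, uniformly in $c$. Brouwer's theorem therefore gives a solution $v=o(1)$. For it,
$$A\widetilde G(u)=\sigma u,\qquad \sigma=\chi_0+O(a)+o(1).$$

Let $\pi D$ be the least $t\ge1/\tau$ with $R(tu)\le M+1$. For large $c$, the integer vector $n$ nearest to $Du$ is unique and lies in $\mathcal P$. Put $\tilde u=n/D=u+\delta$. By (4), $\|\delta\|\le(M+1)/(2D)\to0$.

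For $1/\tau\le t\le\pi D/2$ and $x$ on the segment from $u$ to $\tilde u$,
$$R(tx)\ge R(tu)-\tfrac\pi4(M+1)\ge R(tu)/5.$$
By Lemma 4, the integral of $e^{-R(tx)^2/4}$ over this range is $O(e^{-M/2})$. This gives condition (i) for $\tilde u$ when $a$ is small.

Lemma 4 also gives $\widetilde G(u)-G_{\pi D/2}(u)=O(e^{-M/2}/D)$. Integrating $G'_{\pi D/2}$ along the segment, and using (16) and $\chi_0A=\sigma I+O(a)+o(1)$, we obtain
$$AG_{\pi D/2}(\tilde u)=\sigma\{u+\delta-(u\cdot\delta)u\}+\frac{O(aM+Me^{-M/2})+o(1)}D.$$
The vector in braces is $(1-u\cdot\delta)\tilde u+o(1/D)$. Thus (ii) also holds for small $a$. By Lemma 5 and (18), there are attractors with $L\asymp c$, $\theta(m)\to\theta$ and $T\ge c^{-d_0/2}/C$. ∎

**Proof of (c): quadratic and cubic periods**

Again put $M=a^{-1/2}$. The field $\mathbb K=\mathbb Q(\cos\theta)$ has degree $d=2$ or $3$. For $z\in\mathbb K$, let $z_k$ denote its conjugate under $\theta\mapsto k\theta$, where $k$ runs over $d$ representatives including $1$. Define
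$$n(z)_\mu=\operatorname{Tr}\Big(z\,\frac{\sin\mu\theta}{\sin\theta}\Big),\qquad\text{that is,}\qquad n(z)=\sum_ky_ks_k,$$
where $y_k=z_k/\sin k\theta$ and $s_k=(\sin k\mu\theta)_\mu$. The $s_k$ are orthogonal, with $\|s_k\|^2=c/2$ and $As_k=\lambda_ks_k$, where $\lambda_k=1+2a\cos k\theta$.

The numbers $\sin\mu\theta/\sin\theta$ span the ring $\mathcal O=\mathbb Z[2\cos\theta]$ over $\mathbb Z$. Thus $n(z)$ is an integer vector exactly when $z$ belongs to the trace dual $\mathcal O^*$, which is a fractional ideal. We use only nonzero $z\in\mathcal O^*$ of least absolute norm. This property is preserved by multiplication by units. By Dirichlet's unit theorem, squares of units let us prescribe the $|z_k|$ up to bounded factors, subject to $\prod_k|z_k|\asymp1$, without changing any sign.

Put $n=n(z)$, $D=\|n\|$ and $u=n/D$. Our choices below will satisfy
$$|z_k|\ge M\tau/C\ \text{ for all }k,\qquad z_k=o(z_1)\ \text{ for }k\ne1,\qquad D\le c^2.\tag{19}$$
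Then $D\asymp|z_1|/\tau$, and $\|u-u^*\|\to0$ after replacing $z$ by $-z$ if necessary.

*Absence of earlier returns.* Let $1/\tau\le t\le\pi D/2$, and put $\vartheta=t/(\pi D)$ and $R=R(tu)$. Times with $\tau R\ge1/C_0$ contribute less than any power of $1/c$ to our integrals. So suppose $\tau R<1/C_0$, with $C_0$ a large constant.

The integer vector $n''$ nearest to $\vartheta n$ satisfies $\|n''-\vartheta n\|_\infty\le\tau R/2$. It is nonzero, since otherwise $R\ge2t/\pi\ge2/(\pi\tau)$. A rational subspace of $\mathbb R^q$ has positive distance from the integer points outside it. Hence $n''=n(z'')$ for some nonzero $z''\in\mathcal O^*$, and $|z_k''-\vartheta z_k|\le C\tau R$. Minimality of the norm gives
$$1\le\prod_k\big(\vartheta+C\tau R/|z_k|\big).$$
Each factor is at most $1/2+CR/M$. So $R\ge M/C$, and each factor is at most $CR/M$. The factor with $k=1$ is also at most $C\vartheta$, because $\vartheta\ge1/(C|z_1|)$. Since $d\le3$, we get $1\le C\vartheta R^2$, that is, $1/t\le CR^2/D$.

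For small $a$, Lemma 4 now gives condition (i), and also
$$G_{\pi D/2}(u)=G_{1/\tau}(u)+\{O(e^{-M/C})+o(1)\}/D.$$
For $t\le1/\tau$ we have $\Phi(tu)=e^{-t^2/2}(1+O(t^4\tau^2))$. Expanding the tangent in (5), we obtain
$$G_{1/\tau}(u)=\chi\,(u+u^3/3)+O(c^{-2}),\qquad \chi\to\chi_0.\tag{20}$$
It remains to choose $z$ and $c$ so that (19) and (ii) hold.

*Case $q=5,8,10,12$.* Let the second conjugate $z_k$ tend to zero, and choose $c$ with $|z_k|\asymp M\tau$. Then (19) holds and $D\asymp c/M$. We have $(A-\lambda_1)u=O(aM/D)$ and $u^3=O(1/c)=O(1/(MD))$. By (20), condition (ii) holds for small $a$. Lemma 5 gives $\gamma_a(\theta)\le1$.

*Case $q=7,14$.* Here $k=1,3,5$, and we cancel the third harmonic of the cubic term against $y_3s_3$. For $X\to\infty$, choose
$$|z_1|\asymp(a/M)^{1/2}X^{3/4},\qquad |z_3|\asymp(aM)^{-1/2}X^{-1/4},\qquad |z_5|\asymp MX^{-1/2}.$$
The number
$$c^*=\frac{\lambda_3y_1}{6(\lambda_3-\lambda_1)y_3}$$
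satisfies $|c^*|\asymp X$, and we can make it positive. Indeed, the three conjugates of the unit $2\cos\theta$ do not all have the same sign, and $\theta\mapsto3\theta$ permutes them cyclically. So multiplication of $z$ by one of them reverses the sign of $y_1/y_3$.

Let $c$ be a multiple of $q$ nearest to $c^*$. Then (19) holds, and $D\asymp(a/M)^{1/2}c^{5/4}$. Since $4s_1^3=3s_1-s_3$,
$$\frac{n^3}{3D^2}=\frac{y_1}{2c}s_1-\frac{y_1}{6c}s_3+o(1).$$
Therefore
$$A\Big(n+\frac{n^3}{3D^2}\Big)-\lambda_1\Big(1+\frac1{2c}\Big)n=(\lambda_3-\lambda_1)\Big(1-\frac{c^*}c\Big)y_3s_3+(\lambda_5-\lambda_1)y_5s_5+o(1).$$
The right side is $O(aM)+o(1)$, and the error in (20) is $o(1/D)$. Thus (ii) holds for small $a$, and Lemma 5 gives $\gamma_a(\theta)\le5/4$. ∎

## 5. Summary and Discussion

We studied the stable states of eq. (1) whose width $L$ diverges while $T$ stays above a fixed power of $1/L$. For every $0<a<1/2$, their wave numbers accumulate only at a finite set of rational multiples of $2\pi$. Each rational multiple occurs for a suitable power when $a$ is small enough. For small $a$, Theorems 1 and 2 determine all thresholds below $3/2$.

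**Comparison with the Hopfield model**

At $a=0$, the argument following (17) applies to an odd mixture with arbitrary signs, so $\gamma_0(\theta)\le1/2$ for every $\theta$. An arbitrarily weak coupling makes the threshold infinite for every irrational $\theta/2\pi$. Moreover, the restriction (13) does not depend on $a$.

**Correlations between states**

By Theorem 1, the normalized field vector $u$ satisfies $u\cdot S^ju\to\cos j\theta$ for each fixed $j$. Since $\|u\|_\infty\to0$, the central limit theorem gives
$$[\operatorname{sgn}(\xi\cdot u)\operatorname{sgn}(\xi\cdot S^ju)]\to\frac2\pi\arcsin(\cos j\theta).$$
For the correlated attractors of [2], this correlation decays with the separation $j$. For the states satisfying (2), its limit is periodic in $j$.

**The order of the periods**

The periods $1,2,3,4,6$ are the orders of rotation of planar crystals. The periods $5,8,10,12$ are those with a quadratic irrational $2\cos\theta$, the class whose role in quasicrystals was discussed by Levitov [13]. The algebraic degree does not, however, determine the threshold. The periods $7$ and $9$ are both cubic, yet for small $a$ the first has threshold $5/4$ and the second at least $3/2$. The reason is that the third harmonic generated by the neurons is a Galois conjugate of the fundamental wave only when $3\nmid q$.

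**Remaining problems**

We have not determined the thresholds for the other periods, nor the full range of $a$ in which each period exists. Theorem 1 says nothing about temperatures below every power of $1/L$, including $T=0$. It would also be of interest to know whether the same periods are selected in the extensive loading case of [3, 4], where cross-talk noise takes the place of temperature.
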